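# When Subsampling Is the Best Use of Computing Time: Multinomial Logistic Models With Many Categories

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subsampling is motivated by limited computing time, but its optimality theory compares subsampling methods only with one another. We compare subsampling with all algorithms for estimating the coefficients. The setting is a correctly specified multinomial logistic model with $J\to\infty$ categories and bounded covariates. The covariate dimension and coefficient norms are $J^{o(1)}$, and the sample size $N>J$ and time budget $T>J^2$ are powers of $J$. Suppose that the coefficient bound and the number of predictors with category-specific effects both grow faster than $\log J$. Under the Hitting Set conjecture, the minimax squared Hellinger risk for the baseline-category and adjacent-categories links is then
$$J^{o(1)}\max(J/N,\;J^2/T),$$
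and a uniform subsample attains it. If the coefficient bound is $O(\log J)$, an estimator based on simulated responses improves the second term by a power of $J$, unconditionally. When only the common coefficients are unknown, the best possible improvement in the exponent vanishes, as the bound and the dimension become large multiples of $\log J$, if and only if the Orthogonal Vectors conjecture holds. For budgets above a fixed power of $J$, the continuation-ratio link obeys the same conditional risk formula, whereas the cumulative link with separated thresholds admits a rate-optimal estimator in almost linear time.

*Key words and phrases:* Categorical data; fine-grained complexity; minimax risk; partial proportional odds; uniform subsampling.

## 1. Introduction

When observations are plentiful, the accuracy of an analysis is limited by the time available to process them. The relevant benchmark is then the smallest risk attainable within that time (Bottou and Bousquet, 2008). Subsampling is the simplest way to meet such a budget.

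A large literature asks how the subsample should be drawn and analyzed. Fithian and Hastie (2014) and Wang et al. (2018) treated binary responses. Yao and Wang (2019) and Han et al. (2020) treated softmax regression, and Wang and Kim (2022) improved the estimation step. Ye, Yu and Ai, whose paper is our starting point, derived A-optimal Poisson subsampling for four multinomial links under partial proportional odds. They also approximated the probabilities in $O(Nd\log N)$ time, where $d$ is the number of parameters.

These results leave open whether one should subsample at all. For a binary response, a gradient costs no more than reading the observation. With $J$ categories and $p$ predictors, however, an observation has size $p$, while evaluating its category probabilities costs about $pJ$. An analyst may have time to read all the data many times, and yet have no time for one full gradient. It is natural to expect that some algorithm can then do much better than discarding most of the data.

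We determine when this expectation is right, in a minimax sense and up to factors $J^{o(1)}$. There are three contributions, all under the assumptions of Section 2.

First, for the baseline-category and adjacent-categories links, we show that no algorithm for estimating the coefficients has a better risk exponent than uniform subsampling. This assumes the Hitting Set conjecture. It also requires the coefficient bound and the number of predictors with category-specific effects to grow faster than $\log J$.

Second, for the same links, we show that rate-optimal estimation costs little more than simulating one response per observation. Subsampling is therefore beaten by a power of $J$ when the coefficient bound is $O(\log J)$ and time is the binding constraint. For the common coefficients we obtain an equivalence with the Orthogonal Vectors conjecture.

Third, the link matters. For sufficiently large polynomial budgets, the continuation-ratio link behaves like the two above, while the cumulative link carries no computational penalty.

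The closest lower bounds are those of Backurs et al. (2017), for solving empirical risk minimization problems to high numerical accuracy, and of Alman and Song (2023), who found a threshold at logits of order $\log J$ for evaluating softmax attention. Neither bounds the risk of an estimator, which need not evaluate or optimize any prescribed function. Computational lower bounds on risk usually rest on average-case assumptions (Berthet and Rigollet, 2013), whereas ours rest on worst-case ones.

Simulated responses are familiar from Monte Carlo likelihood (Geyer and Thompson, 1992) and negative sampling (Bengio and Senécal, 2008; Gutmann and Hyvärinen, 2010; Bamler and Mandt, 2020). What is added here is a distribution-free optimal rate together with a running time. We are not aware of earlier matching bounds on time and risk for these models.

Section 2 sets up the problem. Section 3 states the optimality of subsampling, Section 4 gives the estimator, and Section 5 treats the other two links. Section 6 concludes. The proofs are in the Supplementary Material that follows it.

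## 2. Preliminaries

### 2.1 Multinomial Logistic Models

Let $(x_i,y_i)$, $i\le N$, be independent copies of $(x,y)$, where $y\in\{1,\dots,J\}$ and $x=(x_{(0)},x_{(1)})\in\mathbb R^{p_0}\times\mathbb R^{p_1}$ with $p_1\ge1$. Put $p=p_0+p_1$ and $\pi_j=P(y=j\mid x)$. For $j<J$ let
$$\eta_j=s_j\,x_{(0)}^T\beta_0+x_{(1)}^T\beta_j .$$
The four links are as follows.

| Link | $\eta_j$ equals | $s_j$ |
|---|---|---|
| baseline-category | $\log(\pi_j/\pi_J)$ | $1$ |
| adjacent-categories | $\log(\pi_j/\pi_J)$ | $(J-j)/(J-1)$ |
| continuation-ratio | $\log(\pi_j/\sum_{l>j}\pi_l)$ | $1$ |
| cumulative | $\log(\sum_{l\le j}\pi_l/\sum_{l>j}\pi_l)$ | $1$ |

The second row is the usual model $\log(\pi_j/\pi_{j+1})=x_{(0)}^T\alpha_0+x_{(1)}^T\alpha_j$, written with $\beta_0=(J-1)\alpha_0$ and $\beta_j=\sum_{l\ge j}\alpha_l$. The bounds below refer to $\beta$.

**Assumption 1.** The model is correct, $\|x_{(0)}\|\le1$, $\|x_{(1)}\|\le1$, and $\max_j\|\beta_j\|\le B$, where $B\ge1$ is known.

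**Assumption 2.** For the cumulative link only, $x_{(1)}=(1,z)/\sqrt2$ with $\|z\|\le1$, and $x_{(1)}^T(\beta_j-\beta_{j-1})\ge J^{-2}$ for all such $x_{(1)}$ and $2\le j<J$.

**Assumption 3.** As $J\to\infty$, the integers $p_0,p_1,B$ are at most $J^{o(1)}$ and are computable in time $O(J)$. Moreover, $N=\lceil J^\nu\rceil$ and $T=J^\tau$ for fixed $\nu>1$ and $\tau>2$.

These assumptions hold throughout. The covariate distribution is otherwise arbitrary. Assumption 2 is a version of the separation condition of Ye, Yu and Ai.

### 2.2 Estimation Under a Time Budget

In the *full problem*, all coefficients are unknown, and we set $\kappa=1$. In the *common problem*, $p_0\ge1$ and $\beta_1,\dots,\beta_{J-1}$ are given, and we set $\kappa=0$. Let $\Theta$ be the set of permitted values of the unknown coefficients. Its dimension is $d=J^{\kappa+o(1)}$.

If $\hat\pi$ denotes the probabilities fitted by $\hat\beta$, the losses are
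$$H(\hat\beta)=E_x\sum_j\big(\sqrt{\pi_j}-\sqrt{\hat\pi_j}\big)^2\ \le\ \mathrm{KL}(\hat\beta)=E_x\sum_j\pi_j\log(\pi_j/\hat\pi_j).$$
The second is the expected shortfall in test log-likelihood.

An estimator is any randomized word-RAM algorithm that has random access to the data and returns coefficients. Real numbers are stored to a polylogarithmic number of bits. As usual, we suppress the rounding errors, which are smaller than every power of $J$.

Call $r$ *attainable* if some estimator always stops within $TJ^{o(1)}$ steps and has $EH(\hat\beta)\le J^{-r+o(1)}$, uniformly over the distributions allowed above. Let $r^*$ be the supremum of the attainable exponents.

**Lemma 1.** *For the first two links, $r^*\le\min(\nu,\tau)-\kappa$. The same holds in the full problem for the cumulative link and, if $B\ge2\log J$, for the continuation-ratio link.*

Evaluating all category probabilities limits a subsample to about $\min(N,T/J)$ observations. The corresponding exponent is
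$$r_{\rm sub}=\min(\nu,\tau-1)-\kappa .$$

### 2.3 Two Conjectures

Let $\mathcal A$ and $\mathcal B$ be lists of $n_0$ vectors in $\{0,1\}^D$. Call $a\in\mathcal A$ and $b\in\mathcal B$ *partners* if $a^Tb=0$. The Orthogonal Vectors (OV) problem asks whether some $b$ has a partner. The Hitting Set (HS) problem asks whether some $b$ has none.

For either problem, the conjecture is that for every $\varrho>0$ there is a $c$ such that no bounded-error randomized algorithm solves the instances with $D\le c\log n_0$ in time $O(n_0^{2-\varrho})$. The OV conjecture follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). The HS conjecture is due to Abboud et al. (2016), who showed that it also implies the OV conjecture.

## 3. Optimality of Subsampling

The main result is the following.

**Theorem 1.** *Consider the baseline-category or adjacent-categories link, and suppose $\min(B,p_1)/\log J\to\infty$. Assume the HS conjecture for the full problem, or the OV conjecture for the common problem. Then $r^*=r_{\rm sub}$. That is, the best risk attainable in time $T$ is*
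$$J^{\kappa+o(1)}\max\Big(\frac1N,\ \frac JT\Big).$$
*It is attained by applying Algorithm 1 below to a uniform subsample of size $\min(N,T/J)$. The conclusion also holds with $\mathrm{KL}$ in place of $H$.*

For example, let $N=J^3$ and $T=J^{3.5}$. There is time to read the data about $\sqrt J$ times. Nevertheless, no estimator has a better exponent than one that looks at only a fraction $J^{-1/2}$ of them.

The lower bound holds in a stronger form.

**Theorem 2.** *Consider any of the first three links, and assume the conjecture specified in Theorem 1. For every $\tau>2$ and $\lambda\in(0,1)$ there is a $C$ such that, if $\min(B,p_1)\ge C\log J$ for large $J$, the exponent $\tau-1-\kappa+\lambda$ is not attainable for any $\nu$.*

**Remark 1.** As in Pitt and Valiant (1988), the proof runs the estimator on a distribution built from a hard instance. There are two obstacles. We must generate correctly specified data without knowing the coefficients, because they encode the solution. Also, an estimator of about $J$ parameters may misfit nearly $J$ support points, so it can overlook any single orthogonal pair. We therefore make each category solve its own search problem, in such a way that solving most of them decides the instance.

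**Remark 2.** Theorems 1 and 2 are minimax statements about estimators that return coefficients. In the hard distributions, the response is nearly deterministic on much or all of the support. The theorems do not rule out gains from nonuniform subsampling at a particular distribution, and they do not cover predictors outside the model.

## 4. Estimation From Simulated Responses

This section concerns the first two links. Write $\theta\in\Theta$ for the unknown coefficients. Then
$$\pi_j(x;\theta)\propto\exp\{o_j(x)+\phi_j(x)^T\theta\},$$
where $o_j$ is known and $o_J=0$, $\phi_J=0$. Each $\phi_j$ has at most $p$ nonzero entries, $\|\phi_j\|^2\le2$, and $|\phi_j^T\theta|\le2B$ on $\Theta$.

**Algorithm 1: Estimation from $n$ observations**

*Initialization.* Set $\theta=0$, $\sigma=1/(120B)$, $R=\lceil240B\log n\rceil$ and $m=\lfloor n/R\rfloor$.

*Iteration.* Repeat the following $R$ times.

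1. Take $m$ unused observations. Independently simulate $y_i'\sim\pi(x_i;\theta)$, and put $z_i=\phi_{y_i'}(x_i)-\phi_{y_i}(x_i)$.
2. Find $\hat\Delta\in\sigma(\Theta-\theta)$ that minimizes
$$Q(\Delta)=\sum_{i=1}^m\{z_i^T\Delta+3(z_i^T\Delta)^2\}+\|\Delta\|^2$$
over this set, up to an expected error of at most one.
3. Replace $\theta$ by $\theta+\hat\Delta$.

*Output.* Return $\hat\theta=\theta$.

**Theorem 3.** *For $n\ge\max(R,2)$ and an absolute constant $C_0$,*
$$E\,\mathrm{KL}(\hat\theta)\le C_0B^2d\log^2n\,/\,n .$$
*Apart from the simulations, Algorithm 1 uses $O(np\log n+Rd)$ arithmetic operations.*

No condition on the information matrix or on the class frequencies is needed. The remaining cost is that of simulation.

**Theorem 4.** *Let $J\le n\le J^{O(1)}$. Algorithm 1 can be implemented with $E\,\mathrm{KL}\le J^{\kappa+o(1)}/n$ in the following times.*

1. *In all cases, $nJ^{1+o(1)}$. Hence $r^*\ge r_{\rm sub}$.*
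2. *If $B\le C\log J$, $nJ^{1-\gamma+o(1)}$, where $\gamma>0$ depends only on $C$. Hence $r^*\ge\min(\nu,\tau-1+\gamma)-\kappa$. If the OV conjecture is false, $\gamma$ can be chosen independently of $C$.*
3. *If $B=o(\log J)$ or $p_1\log(2B)=o(\log J)$, $nJ^{o(1)}$. Hence $r^*=\min(\nu,\tau)-\kappa$.*

Part 2 shows that the condition on $B$ in Theorem 1 is sharp whenever $\tau<\nu+1$. Part 3 includes proportional odds, for which $p_1=1$. It also shows that, for polylogarithmic $B$, the condition on $p_1$ is sharp up to a factor $\log\log J$.

For the common problem, the conjecture cannot be dispensed with.

**Corollary 1.** *Consider the common problem for either of the first two links, with $p_0=1$ and $2<\tau<\nu+1$. Let $r_C^*$ be the optimal exponent when $B=p_1=\lceil C\log J\rceil$. Then $r_C^*>r_{\rm sub}$ for every $C>0$, and*
$$\lim_{C\to\infty}r_C^*=r_{\rm sub}\quad\text{if and only if the OV conjecture holds.}$$

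## 5. Discussions on the Link

A continuation-ratio likelihood term involves up to $J-1$ linear predictors. A cumulative term involves at most two. This difference persists after optimizing over all estimators.

**Theorem 5.** *There is an absolute constant $\tau_0$ with the following property. In the full problem, for $J\le n\le J^{O(1)}$, an estimator with $EH\le J^{1+o(1)}/n$ can be computed from $n$ observations. The time is $nJ^{1+o(1)}+J^{\tau_0}$ for the continuation-ratio link and $nJ^{o(1)}+J^{\tau_0}$ for the cumulative link. Consequently, for $\tau\ge\tau_0$:*

1. *For the continuation-ratio link, if $\min(B,p_1)/\log J\to\infty$ and the HS conjecture holds, then $r^*=r_{\rm sub}$.*
2. *For the cumulative link, $r^*=\min(\nu,\tau)-1$, without any conjecture.*

## 6. Conclusion

Under the stated conjectures, uniform subsampling has the optimal minimax exponent for three of the four links, when category-specific effects are sufficiently numerous and strong. For the first two links it is provably improvable when those effects are weak or few. For the cumulative link and large budgets, every observation that can be read can also be used at the optimal rate.

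Two questions remain open here. One is whether the overhead $J^{\tau_0}$ in Theorem 5 can be removed. The other is whether Theorem 1 persists for models with a well-conditioned information matrix.

## Supplementary Material

### S1. Results Used From the Literature

**Fact 1** (Shalev-Shwartz and Zhang, 2016). Let $f$ be convex with $b$-Lipschitz derivative, let $\psi$ be closed and 1-strongly convex, and let $\|z_i\|^2\le Z$. Proximal dual coordinate ascent minimizes $m^{-1}\sum_if(z_i^T\Delta)+\lambda\psi(\Delta)$ to expected error $\epsilon$ in $O\{I\log(I\Gamma/\epsilon)\}$ iterations. Here $I=m+bZ/\lambda$, and $\Gamma$ bounds the initial duality gap. An iteration adds a multiple of one $z_i$ to a stored vector and updates $\nabla\psi^*$ at that vector.

**Fact 2.** For each $\epsilon>0$ there is a $\rho\in(0,1]$ such that the smallest Euclidean distance between two lists of $G$ points in dimension $G^{o(1)}$ can be approximated within a factor $1+\epsilon$ in randomized time $G^{2-\rho+o(1)}$ (Indyk and Motwani, 1998). If the OV conjecture is false, one $\rho$ works for all $\epsilon$ (Chen and Williams, 2019).

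Vectors in the unit ball can be padded to unit length, with a separate coordinate for each list. Fact 2 therefore gives a *gap test*, which distinguishes "some inner product is at least $\epsilon$" from "all are at most zero."

**Fact 3** (Rubinstein, 2018, Theorem 3.1). For each $\alpha>0$ there is a constant $W$ and, for large $D$, a polynomial-time protocol of the following form. Alice holds $a\in\{0,1\}^D$ and receives a proof of at most $\alpha D$ bits. Bob holds $b\in\{0,1\}^D$. They share a seed that is uniform on $O(D)$ values, and Bob sends one of $W$ messages. If $a^Tb=0$, some proof makes Alice accept with probability one. Otherwise every proof is accepted with probability at most $1/2$.

**Fact 4** (Dong et al., 2022, Theorems 1.2 and 4.11). Let $f_i$ be convex, $L$-Lipschitz functions, each depending on $d_i$ coordinates, and put $\bar d=\sum_id_i$. Given a point within distance $R_0$ of a minimizer, $\sum_if_i$ can be minimized to error $\epsilon LR_0$ with $O\{\bar d\log(\bar d/\epsilon)\}$ subgradient-oracle calls to individual $f_i$. The additional randomized time is polynomial in $\bar d\log(1/\epsilon)$.

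Below, an event is *negligible* if its probability is smaller than every power of $J$. A randomized subroutine that overruns its stated time is stopped.

### S2. Proof of Lemma 1

An estimator inspects at most $n=J^{\min(\nu,\tau)+o(1)}\ge J$ observations, and each newly inspected one is a fresh draw. It suffices to bound the risk for samples of size $n$. We take $x$ to be constant.

For the full problem, let $x_{(0)}=0$ and $x_{(1)}=e_1$, and start from the uniform distribution on the categories. For the cumulative link, use instead $x_{(1)}=e_1/\sqrt2$ and the distribution given by
$$\beta_0^\circ=0,\qquad\beta_j^\circ=je_1/(2J).\tag{S.1}$$
In each case, categories $2,\dots,J-1$ have probabilities of order $1/J$. Group them into consecutive pairs, and move mass $\pm c(nJ)^{-1/2}$ within each pair. For small $c$, all resulting distributions belong to the model. Changing one sign gives squared Hellinger distance of order $c^2/n$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives risk at least a constant times $J/n$.

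For the common problem, let $x_{(0)}=e_1$ and $\beta_j=0$ for $j\ge1$. The values $\beta_0=0$ and $\beta_0=e_1$ are at squared Hellinger distance at least $c/J$, for a small $c>0$. By continuity, an intermediate value is at squared distance $c/n$ from the first. The two-point bound gives risk at least a constant times $1/n$. ∎

### S3. Proof of Theorem 2

Suppose that the exponent is attainable. Put $\delta=\lambda/8$, $\mu=\tau-1+4\delta>1$ and $M=\lceil J^\mu\rceil$. The estimator then satisfies
$$\text{time}\le MJ^{1-4\delta+o(1)},\qquad EH\le J^{\kappa-4\delta+o(1)}/M.\tag{S.2}$$
We shall solve OV or HS in dimension $D=\lfloor c\log n_0\rfloor$ in time $O(n_0^{2-\varrho})$. Here $n_0$ is a fixed power of $J$, up to rounding, and $\varrho>0$ depends only on $(\tau,\lambda)$. The construction needs $\min(B,p_1)\ge C\log J$, where $C$ also depends on $c$. Taking the $c$ that the conjecture supplies for $\varrho$ gives the contradiction.

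**Step 1: Encoding orthogonality.** Apply Fact 3 with $\alpha$ so small that $2^{\alpha D}\le J^\delta$. Following Rubinstein, index $q=O(\log J)$ coordinates by pairs (seed, message). Let $v(b)$ be the indicator of Bob's messages, normalized to unit length. For each proof, take the indicator of the pairs that Alice accepts, divided by $\sqrt q$. Let $U(a)$ be the list of these at most $J^\delta$ vectors. They lie in the unit ball, and $u^Tv(b)$ equals the acceptance probability times $\varepsilon=W^{-1/2}$.

Consider a list $A$ of at most $M$ Boolean vectors, and vectors $b_1,\dots,b_\ell$ with $\ell\le J/2$. Put $v_j=v(b_j)$ for $j\le\ell$, and $v_j=0$ for $\ell<j<J$. For a constant integer $K\ge2$, define
$$L=(\tau+3)\log J,\quad\Lambda=4(K+1)/\varepsilon,\quad w_j=2L(\Lambda v_j,\,1-\Lambda\varepsilon),\quad\bar u=(u,1)/2 .$$
Since $\bar u^Tw_j=L\{1+\Lambda(u^Tv_j-\varepsilon)\}$,
$$\max_{u\in U(a)}\bar u^Tw_j\ \begin{cases}=L,&\text{if $j\le\ell$ and $a$ is a partner of }b_j,\\ \le-(2K+1)L,&\text{otherwise.}\end{cases}\tag{S.3}$$

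Each pair $(a,u)$ will define a covariate value, called a *probe*, with mass at least $1/(2MJ^\delta)$. Probes are counted with multiplicity, and unused coordinates are zero. We will exhibit true coefficients for which every $\eta_j\le-L$ at every probe.

For all three links, $\eta_j=\log(\pi_j/S_j)$, where $S_j\ge\pi_J$ is a sum of category probabilities. Also $\pi_J\ge1-\sum_{j<J}e^{\eta_j}$. Thus $\pi_J\ge1-J^{-\tau-2}$ at a probe.

The reduction generates each observation when the estimator first requests it, and always gives a probe the response $J$. By coupling, this run agrees with a run on correctly specified data except with probability $J^{-2+o(1)}$. We analyze the latter run. The coupling error is absorbed in the bounds below.

Call a probe *misfitted* if $\hat\pi_J\le1/2$ there. Its squared Hellinger error is then at least $1/20$ for large $J$. Hence (S.2) gives
$$E(\text{number of misfitted probes})\le J^{\kappa-3\delta+o(1)}.\tag{S.4}$$
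At every other probe, $\hat\eta_j<0$ for all $j<J$.

**Step 2: The common problem.** Take $K=2$. Suppose first that exactly one element $a^*\in A$ has a partner among $b_1,\dots,b_\ell$.

Fix a position in the binary expansion of the indices of $A$, and let $\chi(a)=\pm1$ encode that bit. Use the uniform distribution on the probes $x_{(0)}=\chi(a)e_1$, $x_{(1)}=\bar u$. Give the estimator $\beta_j=w_j$.

The true common coefficient, which the reduction need not know, is $\beta_0=-4L\chi(a^*)e_1$. Since $s_j\ge1/2$ for $j\le J/2$, (S.3) shows that all $\eta_j\le-L$, as required. All coefficient norms are $O(\log J)$.

By (S.4), with probability $1-J^{-3\delta+o(1)}$ no probe is misfitted. At a probe of $a^*$ attaining $L$ in (S.3), we then have $L+s_j\chi(a^*)e_1^T\hat\beta_0<0$. This reveals $\chi(a^*)$. After $O(\log J)$ runs we know $a^*$, with probability $1-o(1)$.

Given an OV instance, take $J=\lceil n_0^{1/\mu}\rceil$ and split $\mathcal B$ into $O(n_0/J)$ blocks of size at most $J/2$. For each block and each $i\le\log_2n_0+2$, form $A$ by retaining the elements of $\mathcal A$ independently with probability $2^{-i}$. Run the procedure if $A$ is nonempty, and check its candidate directly against the block.

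If $t\ge1$ elements have partners in the block and $2t\le2^i<4t$, exactly one is retained with probability at least $1/8$. There are no false positives, so a constant number of repetitions solves OV. The time is
$$(n_0/J)\,MJ^{1-4\delta+o(1)}=n_0^{2-4\delta/\mu+o(1)} .$$

**Step 3: Finding most partners in the full problem.** Let $\zeta=\min(\delta,\,1-\log_{K+1}K)>0$.

*Claim. Suppose each $b_j$ has at most $K$ partners in $A$. In time $MJ^{1-\zeta+o(1)}$ one can output verified pairs of partners such that the expected number of $j$ with a missed partner is at most $J^{1-2\delta+o(1)}$.*

Call $a$ *heavy* if it is a partner of more than $J^\delta$ of the $b_j$. Sample each $j$ with probability $J^{-\delta}\log^2J$, and compare the sampled $b_j$ with all of $A$. Apart from a negligible event, this finds every heavy element and at most $J^{1-\delta+o(1)}$ elements in all. Compare the elements found with every $b_j$. This lists all pairs involving heavy elements in time $MJ^{1-\delta+o(1)}$.

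For the other elements, write the indices of $A$ with $t=\lceil\log_{K+1}M\rceil$ digits in base $K+1$. Fix one position, and call the digit $h(a)$ in that position the *color* of $a$. Let $\xi_0,\dots,\xi_K\in\mathbb R^K$ be the unit vertices of a regular simplex. Thus $\sum_h\xi_h=0$, and $\xi_h^T\xi_{h'}=-1/K$ for $h\ne h'$.

Set $x_{(0)}=0$ and use the probes $x_{(1)}=(\bar u,\xi_{h(a)}/2)$. For each $j\le\ell$, some color $h_j$ is used by no partner of $b_j$. Put $h_j=0$ for $j>\ell$. The true coefficients are $\beta_0=0$ and
$$\beta_j=(w_j,g_j),\qquad g_j=4KL\,\xi_{h_j}.$$
Their norms are at most $B_0=5\Lambda L=O(\log J)$. The contribution of $g_j$ to $\eta_j$ is $-2L$ at the probes of a partner, and at most $2KL$ at any probe. By (S.3), all $\eta_j\le-L$ at all probes.

We add *anchors*, whose purpose is to force the estimator to recover $w_j$:
$$z_0=\frac{\log J}{2L(4K+3)}\,e_{q+1},\qquad z_l=z_0+e_l/B_0\quad(1\le l\le q+1).$$
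Spread mass $1/2$ uniformly over the anchors and $1/2$ over the probes. The anchors vanish in the coordinates of $g_j$. The reduction can therefore tabulate their response distributions without knowing any $h_j$.

Coordinate $q+1$ of every $w_j$ is $-2L(4K+3)$, so $|\eta_j(z_l)+\log J|\le1$. At each anchor it follows that $S_j\ge\pi_J\ge e^{-e}$ and $\pi_j\ge e^{-e-1}/J$.

Let $Y$ be the sum of the squared Hellinger errors at the anchors. By (S.2) and $M\ge J$, we have $EY\le J^{-4\delta+o(1)}$. Hence $Y\le J^{-2\delta}$ except with probability $J^{-2\delta+o(1)}$. On this event the total variation error at each anchor is at most $J^{-\delta}$, so $\hat S_j/S_j=1+O(J^{-\delta})$ for all $j$.

Call $j$ *loose* if $(\sqrt{\hat\pi_j}-\sqrt{\pi_j})^2>J^{-1-2\delta}$ at some anchor. The expected number of loose $j$ is at most $J^{1+2\delta}EY\le J^{1-2\delta+o(1)}$. If $Y\le J^{-2\delta}$ and $j$ is not loose, then $\hat\eta_j(z_l)-\eta_j(z_l)=O(J^{-\delta})$ for every $l$. Subtracting the case $l=0$ gives
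$$\|\hat w_j-w_j\|=O(\sqrt q\,B_0J^{-\delta})=o(1).$$

For each $j$, choose a color $\hat h_j$ with $\hat g_j^T\xi_{\hat h_j}\ge0$. One exists because the vertices sum to zero. Suppose that $\|\hat w_j-w_j\|=o(1)$, and that $a$ is a partner of $b_j$ with no misfitted probe. At a probe attaining $L$ in (S.3),
$$0>\hat\eta_j=L+o(1)+\hat g_j^T\xi_{h(a)}/2 .$$
Therefore $h(a)\ne\hat h_j$.

A misfitted probe of an element that is not heavy affects at most $J^\delta$ indices $j$. Combine (S.4) with the bounds on $Y$ and on the loose indices. The expected number of $j$ for which $\hat h_j$ is the color of a non-heavy partner is then at most $J^{1-2\delta+o(1)}$.

Run this procedure for all $t$ positions. For each $j$, compare $b_j$ directly with the elements whose digits avoid the $t$ excluded values. Their indices form a product set of size $K^t\le KM^{1-\zeta}$, which can be enumerated. The comparisons take time $J^{1+o(1)}M^{1-\zeta}\le MJ^{1-\zeta+o(1)}$. This proves the claim.

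**Step 4: Solving HS.** Take $J=\lceil n_0^{1/(\mu+\delta)}\rceil$ and $K=\lceil2\mu/\delta\rceil+4$. We *mark* $b\in\mathcal B$ when a partner has been found and verified.

Sample each element of $\mathcal A$ with probability $J^{-\delta/2}\log^2J$, and compare the sample with all of $\mathcal B$. This takes time $n_0^2J^{-\delta/2+o(1)}$. Apart from a negligible event, every unmarked $b$ now has at most $J^{\delta/2}$ partners.

Place the elements of $\mathcal A$ at random into $\lceil J^\delta\rceil$ parts with $M$ slots each. Any $K+1$ given elements fall in one part with probability at most $J^{-\delta K}$. The probability that some unmarked $b$ has more than $K$ partners in one part is thus at most
$$n_0J^{\delta(K+1)/2-\delta K}=o(1).$$

Split the unmarked vectors into $O(n_0/J)$ blocks of size at most $J/2$, and apply the claim to every block and nonempty part. The time is $n_0^2J^{-\zeta+o(1)}$. Outside the exceptional events above, the expected number of vectors that have a partner but remain unmarked is at most
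$$O(n_0/J)\cdot\lceil J^\delta\rceil\cdot J^{1-2\delta+o(1)}=n_0J^{-\delta+o(1)}.$$

If more than $n_0J^{-\delta/2}$ vectors remain unmarked, answer that some $b$ has no partner. Otherwise check the unmarked vectors exhaustively. If some $b$ has no partner, the answer is correct in both cases. If all have partners, it is correct with probability $1-o(1)$, by Markov's inequality.

The total time is at most $n_0^2J^{-\zeta/2+o(1)}$. Since $\mu,\delta,K$ and $\zeta$ depend only on $(\tau,\lambda)$, the saving in the exponent does not depend on $c$. ∎

### S4. Proof of Theorem 3

The iterates stay in $\Theta$ by convexity. Condition on the current $\theta$, and let $\theta^*$ be the true value. For $\Delta\in\mathcal D=\sigma(\Theta-\theta)$, put $v=z^T\Delta$. Then $|v|\le8B\sigma=1/15$, and
$$E(e^v\mid x,y)=\pi_y(x;\theta)/\pi_y(x;\theta+\Delta).$$
Consequently,
$$\mathrm{KL}(\theta+\Delta)-\mathrm{KL}(\theta)=E\log E(e^v\mid x,y)\le E(v+v^2)=:F(\Delta).\tag{S.5}$$

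Let $S(\Delta)=Q(\Delta)-\|\Delta\|^2$. For $|v|\le1/15$ we have $e^{-v-3v^2}\le1-v-v^2$. Hence $E\exp\{mF(\Delta)-S(\Delta)\}\le1$ for each fixed $\Delta$.

The set $\mathcal D$ is a product of balls of radius $1/120$. It has a net of at most $(2m)^d$ points with error at most $1/m$ in each block. Passing to the net changes $v$ by at most $4/m$, and $mF-S$ by at most $11$. Jensen's inequality gives
$$E\sup_{\mathcal D}(mF-S)\le d\log(2m)+11.\tag{S.6}$$

Now consider $\Delta^*=\sigma(\theta^*-\theta)$, for which $\|\Delta^*\|^2\le d$. Write $\pi_j^*$ and $\pi_j$ for the probabilities at $\theta^*$ and $\theta$, and put $r_j=\log(\pi_j^*/\pi_j)$. Then $|r_j|\le8B$ and $v^*=z^T\Delta^*=\sigma(r_{y'}-r_y)$. With
$$\mathcal I=E\sum_j(\pi_j^*-\pi_j)r_j\ge\mathrm{KL}(\theta),$$
we have $Ev^*=-\sigma\mathcal I$. Since $\pi_j^*-\pi_j=(\pi_j^*+\pi_j)\tanh(r_j/2)$ and $r\coth(r/2)\le2+|r|$,
$$Ev^{*2}\le2\sigma^2E\sum_j(\pi_j^*+\pi_j)r_j^2\le20B\sigma^2\mathcal I=\sigma\mathcal I/6 .$$
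It follows that
$$ES(\hat\Delta)\le EQ(\Delta^*)+1\le-m\sigma\,\mathrm{KL}(\theta)/2+d+1 .$$
Together with (S.5) and (S.6), this yields
$$E\,\mathrm{KL}(\theta+\hat\Delta)\le(1-\sigma/2)\,\mathrm{KL}(\theta)+\frac{d\log(2m)+d+12}{m}.$$
Initially $\mathrm{KL}\le8B$, and $(1-\sigma/2)^R\le1/n$. Iterating and using $m\ge n/(2R)$ proves the risk bound.

For the minimization, apply Fact 1 with $f(t)=t+3t^2$, $\lambda=2/m$ and $Z=8$. Take $\psi=\|\cdot\|^2/2$ on $\mathcal D$ and $+\infty$ elsewhere. The initial duality gap is $1/12$, so $O(m\log n)$ iterations give error $1/m$. The map $\nabla\psi^*$ projects each block onto its ball, and $z_i$ involves at most three blocks. An iteration therefore costs $O(p)$. Initializing and updating the vectors costs $O(d)$ per round. ∎

### S5. Proof of Theorem 4

Here $R=J^{o(1)}$ and $m\ge J^{1-o(1)}$. It suffices to simulate each batch with negligible total variation error, since $\mathrm{KL}\le8B$ on $\Theta$. In particular, rejection sampling with acceptance probability at least $a$ can be stopped after $a^{-1}\log^2J$ proposals.

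Part 1 follows by evaluating all the probabilities. For the other parts, write $\eta_j=\bar x^T\omega_j$, where
$$\bar x=(x_{(0)}^T\beta_0/B,\ x_{(1)}),\qquad\omega_j=(s_jB,\ \beta_j),\qquad\omega_J=0 .$$
The coefficients are the current ones. We have $\|\bar x\|\le\sqrt2$ and $\|\omega_j\|\le\sqrt2B$.

**Part 3.** If $B=o(\log J)$, propose $j$ uniformly and accept with probability $e^{\eta_j-2B}\ge e^{-4B}=J^{-o(1)}$.

If $p_1\log(2B)=o(\log J)$, greedily cover the $\omega_j$ by unit balls. At most $(4B)^{p_1+1}=J^{o(1)}$ centers are needed, and assigning the categories to them takes time $J^{1+o(1)}$. For a category with center $\omega$, use the envelope $\exp(\bar x^T\omega+\sqrt2)$. A proposal takes time $J^{o(1)}$ and is accepted with probability at least $e^{-2\sqrt2}$. In both cases Lemma 1 gives the equality for $r^*$.

**Part 2.** We treat the largest logits separately from the rest, as do Mussmann et al. (2017). Let $G=\lceil J^{1/4}\rceil$ and $l=\lceil\log^2J\rceil$.

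For each observation $i$, sample the categories with probability $l/(2G)$, and let $t_i$ be the $l$th largest sampled logit, breaking ties by index. By Chernoff bounds, apart from a negligible event, at least $G$ categories have $\eta_j(x_i)\ge t_i$ and at most $4G$ have $\eta_j(x_i)>t_i$. This step takes time $mJ^{3/4+o(1)}$.

Split the observations and the categories into groups of size at most $G$. For each pair of groups, apply the gap test with $\epsilon=1/(40C)$ to the vectors
$$(\bar x_i,\,-t_i/(2B))/\sqrt3\qquad\text{and}\qquad(\omega_j,\,2B)/(\sqrt6B).$$
They lie in the unit ball and have inner product $\{\eta_j(x_i)-t_i\}/(\sqrt{18}B)$. Majority voting over $l$ repetitions makes errors negligible. The tests take time $mJ^{1-\rho/4+o(1)}$.

A test can be positive only if it contains a pair with $\eta_j(x_i)>t_i$, so at most $4Gm$ tests are positive. Inspecting their pairs exhaustively takes time $mJ^{3/4+o(1)}$. For each $i$ we obtain a list of at most $4G$ categories that includes all those with $\eta_j(x_i)\ge t_i+\frac18\log J$.

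Use the envelope $e^{\eta_j}$ on the list and $J^{1/8}e^{t_i}$ off it. Since $\sum_je^{\eta_j}\ge Ge^{t_i}$, the acceptance probability is at least $1/(1+J^{7/8})$. The total time is $mJ^{1-\gamma+o(1)}$ with $\gamma=\rho/8$. Both assertions about $\gamma$ follow from Fact 2. ∎

### S6. Proofs of Theorem 1 and Corollary 1

Under the conditions of Theorem 1, Theorem 2 applies for every $\lambda$. With Lemma 1, it gives $r^*\le r_{\rm sub}$. Part 1 of Theorem 4 gives the reverse inequality. The lower bounds are for $H$ and the upper bound is for $\mathrm{KL}\ge H$, so the result holds for both losses.

In Corollary 1, $r_{\rm sub}=\tau-1<\nu$. Part 2 of Theorem 4 gives $r_C^*>r_{\rm sub}$, with a gap bounded away from zero if the OV conjecture is false. If it is true, Theorem 2 shows that the gap tends to zero. ∎

### S7. Proof of Theorem 5

**Risk.** We use the standard Hellinger argument for likelihood estimators (see Wong and Shen, 1995). Let $\ell$ be the log-likelihood of the $n$ observations, and let $\beta^*$ be the true value. For each $\beta\in\Theta$,
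$$E\exp[\{\ell(\beta)-\ell(\beta^*)\}/2]=\{1-H(\beta)/2\}^n\le e^{-nH(\beta)/2}.$$
Both $\ell$ and $nH$ are $J^{O(1)}$-Lipschitz on $\Theta$. For the cumulative link this uses Assumption 2. A net with $J^{O(d)}$ points gives, as in (S.6),
$$E\sup_\Theta\{nH(\beta)+\ell(\beta)-\ell(\beta^*)\}=O(d\log J).$$
Any $\hat\beta\in\Theta$ that maximizes $\ell$ to within one therefore has $EH(\hat\beta)\le J^{1+o(1)}/n$.

**Decomposition.** For the continuation-ratio link, $-\ell$ is a sum of $J-1$ binary logistic losses. The $j$th depends only on $(\beta_0,\beta_j)$ and costs $O(np)$ to evaluate or differentiate.

For the cumulative link and $1<j<J$,
$$-\log\pi_j=\log(1+e^{-\eta_j})+\log(1+e^{\eta_{j-1}})-\log\{1-e^{-(\eta_j-\eta_{j-1})}\}.$$
For $j=1$ only the first term appears, and for $j=J$ only the second. Continue the last term by its tangent at gaps below $J^{-2}$. This leaves it unchanged on $\Theta$, and makes it globally convex and $O(J^2)$-Lipschitz.

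Split the observations into at most $2J$ groups, each with a single response value and at most $\lceil n/J\rceil$ members. The loss of a group depends on at most three blocks and costs $O(np/J)$ to evaluate or differentiate.

In either case, call the resulting sum $F$. It has a known Lipschitz bound $L_F=J^{O(1)}$.

**Constraints.** Each constraint defining $\Theta$ is given by an explicit convex, $O(1)$-Lipschitz function of at most two blocks. Let $V(\beta)$ be the sum of the violations. For large $J$, the point $\beta^\circ$ in (S.1) satisfies every constraint with slack at least $1/(4J)$. By convexity,
$$\tilde\beta=\frac{\beta+4JV(\beta)\beta^\circ}{1+4JV(\beta)}\in\Theta .$$
Moreover, for large $J$,
$$\|\tilde\beta-\beta\|\le\min(1,4JV)\sqrt J\,(2B+V)\le J^2V .$$
Thus $F(\tilde\beta)\le F(\beta)+L_FJ^2V(\beta)$. It suffices to minimize the right side to within one, without constraints, and return $\tilde\beta$.

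Apply Fact 4 with $\bar d=J^{1+o(1)}$ and $\epsilon=J^{-O(1)}$. Repeating $\log^2J$ times and keeping the best value makes failure negligible. There are $J^{1+o(1)}$ oracle calls, and the additional time is at most $J^{\tau_0}$ for an absolute $\tau_0$. The oracle costs above give the stated running times. Statements 1 and 2 now follow from Lemma 1 and Theorem 2. ∎

## References

Abboud, A., V. Vassilevska Williams, and J. Wang (2016). Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. In *Proceedings of SODA*.

Alman, J. and Z. Song (2023). Fast attention requires bounded entries. In *Advances in Neural Information Processing Systems*.

Backurs, A., P. Indyk, and L. Schmidt (2017). On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *Advances in Neural Information Processing Systems*.

Bamler, R. and S. Mandt (2020). Extreme classification via adversarial softmax approximation. arXiv:2002.06298.

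Bengio, Y. and J.-S. Senécal (2008). Adaptive importance sampling to accelerate training of a neural probabilistic language model. *IEEE Transactions on Neural Networks 19*, 713–722.

Berthet, Q. and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. In *Proceedings of COLT*.

Bottou, L. and O. Bousquet (2008). The tradeoffs of large scale learning. In *Advances in Neural Information Processing Systems*.

Chen, L. and R. Williams (2019). An equivalence class for orthogonal vectors. In *Proceedings of SODA*.

Dong, S., H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In *Advances in Neural Information Processing Systems*. arXiv:2208.03811.

Fithian, W. and T. Hastie (2014). Local case-control sampling: Efficient subsampling in imbalanced data sets. *The Annals of Statistics 42*, 1693–1724.

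Geyer, C. J. and E. A. Thompson (1992). Constrained Monte Carlo maximum likelihood for dependent data. *Journal of the Royal Statistical Society, Series B 54*, 657–699.

Gutmann, M. and A. Hyvärinen (2010). Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. In *Proceedings of AISTATS*.

Han, L., K. M. Tan, T. Yang, and T. Zhang (2020). Local uncertainty sampling for large-scale multiclass logistic regression. *The Annals of Statistics 48*, 1770–1788.

Indyk, P. and R. Motwani (1998). Approximate nearest neighbors: Towards removing the curse of dimensionality. In *Proceedings of STOC*.

Mussmann, S., D. Levy, and S. Ermon (2017). Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. In *Proceedings of UAI*.

Pitt, L. and L. G. Valiant (1988). Computational limitations on learning from examples. *Journal of the ACM 35*, 965–984.

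Rubinstein, A. (2018). Hardness of approximate nearest neighbor search. In *Proceedings of STOC*.

Shalev-Shwartz, S. and T. Zhang (2016). Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Mathematical Programming 155*, 105–145.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, H. and J. K. Kim (2022). Maximum sampled conditional likelihood for informative subsampling. *Journal of Machine Learning Research 23*.

Wang, H., R. Zhu, and P. Ma (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association 113*, 829–844.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science 348*, 357–365.

Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics 23*, 339–362.

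Yao, Y. and H. Wang (2019). Optimal subsampling for softmax regression. *Statistical Papers 60*, 585–599.

Ye, Z., J. Yu, and M. Ai. Optimal subsampling for multinomial logistic models with big data. *Statistica Sinica*, DOI 10.5705/ss.202022.0277.
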